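\documentclass[journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Hs}{\mathsf H}
\allowdisplaybreaks

\begin{document}
\title{Secrecy at Shannon Capacity over Two-Way Wiretap Channels with Independent Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much can be kept secret on a two-way wiretap channel when both users transmit at Shannon capacity with arbitrary adaptive codes. The two legitimate links are independent. They are either Gaussian, or finite with unique capacity-achieving inputs. Under one-sided, individual, and joint strong secrecy, the answer is governed by the least leakage rate of the message pair. We determine this rate in three cases: when the eavesdropper is stochastically degraded with respect to each link given the other input, for every binary additive channel, and for a deterministic eavesdropper with one noiseless link. On the Gaussian channel with positive gains, individual secrecy leaves the capacity region unchanged if and only if the eavesdropper's total signal-to-noise ratio is at most that of the weaker link. For one-sided secrecy the threshold is the signal-to-noise ratio of the unprotected user's link, except when the eavesdropper is stronger on the confidential link and weaker on the other; there we obtain separate necessary and sufficient conditions. The converses rest on a structural result: an observer whose channel one user can simulate cannot predict the other user's next input.
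\end{abstract}

\section{Introduction}
\label{sec:intro}

When the two directions of a two-way channel are independent links of capacities $C_1$ and $C_2$, the capacity region is the rectangle $[0,C_1]\times[0,C_2]$, with or without adaptation \cite{Shannon1961,Han1984}. The Gaussian and binary additive models with independent noises take this form after each user subtracts its own signal. On a one-way channel, secrecy generally has to be paid for in rate \cite{Wyner1975,CK1978}. On a two-way channel this need not be so, because each user's message helps to conceal the other's.

This paper asks when the whole rectangle survives a secrecy constraint. More generally, we ask what part of the two messages can be protected while both links run at capacity.

Tekin and Yener gave achievable secret and open rates for the Gaussian and binary additive models \cite{TY2007,TY2008}. Adaptive key exchange was added in \cite{GKYG2013,PB2011,CH2024}, and one-sided and individual secrecy were treated in \cite{QCHT2017,QDT2017}. The full rectangle is known to be achievable for the noiseless XOR channel \cite{QCHT2017} and, under individual secrecy, for certain additive channels \cite{HC2023}. Our starting point is the work of Hayashi and Chen \cite{HC2026}. They analyzed key-assisted coding under strong one-sided secrecy and separated it from all non-adaptive codes on a family with noiseless links. Their converse concerns non-adaptive codes, and they left characterizations for adaptive codes open. Outer bounds that allow adaptation appear in \cite{HY2013,GK2020}; Remark~\ref{rem:HY} compares the Gaussian bound of \cite{HY2013} with ours.

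The difficulty is to bound the leakage of an adaptive code from below. Noise from the links enters the later inputs, so an eavesdropper cannot simply be replaced by a physically degraded one with the same marginal channel. In addition, the two input sequences may depend strongly on each other. Corner points of the interference channel were obtained from transportation inequalities by Polyanskiy and Wu \cite{PW2016}, but there the inputs are independent of each other and of the noise.

We obtain the following results.
First, we reduce all three secrecy criteria at capacity to one number $L^*$, the least leakage rate of the message pair. This step uses familiar key-recycling ideas.

Second, we describe capacity-achieving adaptive codes. Their inputs are determined by the two messages up to sublinear entropy, after quantization in the Gaussian case. Moreover, a user's next input is unpredictable to every finite-output observer whose marginal channel the other user can simulate. This may be viewed as an adaptive, two-user counterpart of the results of Shamai and Verd\'u on good codes \cite{SV1997}.

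Third, we prove that $L^*=I(X_1,X_2;Z)$, evaluated at independent capacity-achieving inputs, whenever each link dominates the eavesdropper. For the Gaussian model this decides, for all positive gains and powers, whether individual secrecy costs rate. A further bound decides the same question for one-sided secrecy outside one explicit band of parameters.

Fourth, we find $L^*$ in two families where domination can fail. For binary additive channels, nested linear codes are optimal. For a deterministic eavesdropper and one noiseless link, it is optimal to forward a hash of what the eavesdropper has already seen. This can produce secrecy where key exchange between non-adaptive rounds produces none.

All of our converses concern the corner $(C_1,C_2)$. When secrecy does cost rate, we do not determine the rest of the capacity region.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:reduction} the reduction to $L^*$. Section~\ref{sec:structure} proves the structural results, which Section~\ref{sec:dominated} applies to dominated eavesdroppers. Sections~\ref{sec:gaussian}--\ref{sec:deterministic} treat the Gaussian, binary additive, and deterministic families. Section~\ref{sec:conclusion} concludes. Two coding arguments are placed in the appendices.

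\section{Channel model, codes, and leakage at capacity}
\label{sec:model}

\subsection{Channel model and codes}
User~$i$ sends $X_i$ and receives $Y_i$, and the eavesdropper receives $Z$. The channel $P_{Y_1Y_2Z|X_1X_2}$ is memoryless and has \emph{independent links}:
\begin{equation}
P_{Y_1Y_2|X_1X_2}(y_1,y_2|x_1,x_2)=W_1(y_2|x_1)W_2(y_1|x_2).
\label{eq:links}
\end{equation}
Thus link~$i$ is the one driven by User~$i$. The eavesdropper's marginal channel is $W_Z$. Given the inputs, $Z$ may depend on $(Y_1,Y_2)$ in any way. We use natural logarithms, write $h_2$ for binary entropy, and put $\gamma(x):=\frac12\log(1+x)$. Every result refers to one of two models.

In the \emph{finite model}, all alphabets are finite, and link~$i$ has capacity $C_i>0$ and a unique capacity-achieving input law $P_i^*$. Uniqueness is automatic for noiseless links and for binary-input links of positive capacity.

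In the \emph{Gaussian model},
\begin{align}
Y_2&=X_1+N_1,\qquad Y_1=X_2+N_2,\notag\\
Z&=\sqrt{g_1}X_1+\sqrt{g_2}X_2+N_Z,
\label{eq:gaussian}
\end{align}
with $g_1,g_2>0$. The noise triples are i.i.d.\ in time and independent of the messages and seeds. Each component is standard normal, and $N_1$ and $N_2$ are independent. Codes must satisfy $\frac1n\sum_t\E X_{i,t}^2\le S_i$, where $S_i>0$. Here $C_i=\gamma(S_i)$ and $P_i^*=\mathcal N(0,S_i)$.

In a code of length $n$, User~$i$ holds a uniform message $M_i\in\mathcal M_i$ and a private seed $\Omega_i$. These four variables are independent. The history of User~$i$ is
\begin{equation}
\Hs_{i,t}:=(M_i,\Omega_i,Y_i^t).
\end{equation}
The input $X_{i,t}$ is a function of $\Hs_{i,t-1}$, and the estimate $\widehat M_{3-i}$ is a function of $\Hs_{i,n}$. The code is non-adaptive if $X_i^n$ is a function of $\Hs_{i,0}$ for both users. We abbreviate $M=(M_1,M_2)$ and $X_t=(X_{1,t},X_{2,t})$.

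\subsection{Secrecy criteria and achievability}
A rate pair is achievable under strong \emph{one-sided} secrecy if it is the limit of the rates $\frac1n\log|\mathcal M_i|$ of codes with vanishing average error and $I(M_1;Z^n)\to0$. Strong \emph{individual} secrecy also requires $I(M_2;Z^n)\to0$. We call a criterion \emph{free} if its capacity region is all of $[0,C_1]\times[0,C_2]$.

A \emph{full-rate sequence} is a sequence of codes with growing lengths, vanishing error, and rates tending to $(C_1,C_2)$. Suppose that each message consists of a confidential coordinate $M_i^{\rm c}$ of limiting rate $r_i\in[0,C_i]$ and an unprotected coordinate. The pair $(r_1,r_2)$ is \emph{jointly secure at capacity} if some full-rate sequence, defined for all large $n$, satisfies
\begin{equation}
I(M_1^{\rm c},M_2^{\rm c};Z^n)\longrightarrow0.
\end{equation}
It is \emph{individually secure at capacity} if instead $I(M_i^{\rm c};Z^n)\to0$ for $i=1,2$. The case $r_2=0$ is one-sided secrecy.

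\subsection{Information quantities and domination}
Define
\begin{equation}
L^*:=\inf\,\liminf_n\frac1nI(M;Z^n),\quad K^*:=C_1+C_2-L^*,
\label{eq:Lstar}
\end{equation}
where the infimum is over all full-rate sequences. Let $P^*=P_1^*\times P_2^*$, and let $Q_i$ be the output law of link~$i$ under $P_i^*$. The symbols $I^*$ and $H^*$ denote single-letter quantities under $P^*$.

Link~1 \emph{dominates} a channel $V$ with input $(x_1,x_2)$ if there is a kernel $G$ such that
\begin{equation}
V(\cdot|x_1,x_2)=\int G(\cdot|y,x_2)\,W_1(dy|x_1).
\label{eq:domination}
\end{equation}
In words, User~2 can simulate $V$ from its own input and output. Domination by link~2 is defined symmetrically. These are conditions on marginal channels only. A noiseless link dominates every channel. In \eqref{eq:gaussian}, link~$i$ dominates $W_Z$ when $g_i\le1$.

\section{From leakage at capacity to strong secrecy}
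\label{sec:reduction}

After a block has been decoded, both users know both messages. The eavesdropper's remaining uncertainty about the pair can be hashed into a key for the next block. Keys drawn from earlier blocks are used in \cite{AC2006,GKYG2013,HC2026}, and the passage to strong secrecy by hashing follows \cite{MW2000}.

\begin{theorem}[Secure rates at capacity]
\label{thm:reduction}
In either model, a pair $(r_1,r_2)\in[0,C_1]\times[0,C_2]$ is jointly secure at capacity if and only if $r_1+r_2\le K^*$. It is individually secure at capacity if and only if $\max\{r_1,r_2\}\le K^*$. Moreover,
\begin{align}
\text{one-sided secrecy is free}&\iff L^*\le C_2,\label{eq:free-one}\\
\text{individual secrecy is free}&\iff L^*\le\min_iC_i.\label{eq:free-ind}
\end{align}
The only-if statements remain true when the leakage is merely required to be $o(n)$.
\end{theorem}
\begin{IEEEproof}
Every full-rate sequence has $H(M|Z^n)\le nK^*+o(n)$. A part of $M$ whose leakage is $o(n)$ therefore has rate at most $K^*$. This proves the only-if statements. The construction is given in Appendix~\ref{app:reduction}.
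\end{IEEEproof}

\begin{proposition}[Random-coding bound]
\label{prop:random}
In either model,
\begin{equation}
L^*\le\min\{I^*(X_1,X_2;Z),\ C_1+I^*(X_2;Z|X_1)\}.
\label{eq:random}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Draw independent codebooks from $P_1^*$ and $P_2^*$ at rates just below capacity. In the Gaussian model, reduce the variances slightly. With probability tending to one, the code has small error and meets the power constraints. For a fixed code, $I(M;Z^n)$ is at most $\sum_tI(X_t;Z_t)$ and at most $H(M_1)+\sum_tI(X_{2,t};Z_t|X_{1,t})$. By concavity, the ensemble means of these bounds are at most $n$ times the two terms of \eqref{eq:random}. Markov's inequality now selects a code within any factor $1+\epsilon$ of the smaller term.
\end{IEEEproof}

\section{Structure of capacity-achieving adaptive codes}
\label{sec:structure}

Fix a full-rate sequence in either model. Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Finite alphabets carry the discrete metric. Each statement below also holds with the users interchanged.

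Given random variables $F_1,\ldots,F_n$, we say that $X_1$ is \emph{fresh given} $(F_t)$ if
\begin{equation}
\frac1n\sum_{t=1}^n\E\Bigl|\E[f(X_{1,t})|F_t]-\int f\,dP_1^*\Bigr|\longrightarrow0
\label{eq:fresh}
\end{equation}
for every bounded continuous $f$. By Jensen's inequality, freshness is preserved when each $F_t$ is replaced by a function of $F_t$.

\subsection{Prediction by the legitimate receiver}

\begin{lemma}[Two sources of rate loss]
\label{lem:loss}
We have
\begin{align}
\sum_t\E D(P_{Y_{2,t}|\Hs_{2,t-1}}\Vert Q_1)&=o(n),\label{eq:loss-a}\\
\sum_tI(X_{1,t};Y_{2,t}|\Hs_{2,t-1},M)&=o(n).\label{eq:loss-b}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fano's inequality and the chain rule give
\begin{equation}
nC_1-o(n)\le\sum_tI(M_1;Y_{2,t}|\Hs_{2,t-1}).
\label{eq:fano}
\end{equation}
Given both histories at time $t-1$, the output $Y_{2,t}$ has law $W_1(\cdot|X_{1,t})$. Hence the $t$th term equals
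\begin{align*}
&\E D(W_1(\cdot|X_{1,t})\Vert Q_1)-\E D(P_{Y_{2,t}|\Hs_{2,t-1}}\Vert Q_1)\\
&\qquad-I(X_{1,t};Y_{2,t}|\Hs_{2,t-1},M).
\end{align*}
In the finite model $D(W_1(\cdot|x)\Vert Q_1)\le C_1$, with equality on the support of $P_1^*$. In the Gaussian model this divergence is $C_1+(x^2-S_1)/(2+2S_1)$. In both cases the first terms sum to at most $nC_1$. The two subtracted sums are nonnegative, so each is $o(n)$.
\end{IEEEproof}

The next lemma allows the receiver an arbitrary short hint. The hint may depend on the entire run, including its future.

\begin{lemma}[Freshness in the presence of a hint]
\label{lem:hint}
Let $\Gamma$ be a discrete variable, jointly distributed with the run in any way, with $H(\Gamma)=o(n)$. Then $X_1$ is fresh given $(\Hs_{2,t-1},\Gamma)$. In particular, the law of $X_J$ converges weakly to $P^*$.
\end{lemma}
\begin{IEEEproof}
Adding $\Gamma$ to the conditioning in \eqref{eq:loss-a} increases the sum by $I(\Gamma;Y_2^n|\Hs_{2,0})\le H(\Gamma)$. Thus
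\begin{equation}
\sum_t\E D(P_{Y_{2,t}|\Hs_{2,t-1},\Gamma}\Vert Q_1)=o(n).
\label{eq:hint-a}
\end{equation}
The chain rule along the joint history gives
\begin{equation}
\sum_tI(\Gamma;Y_{2,t}|\Hs_{1,t-1},\Hs_{2,t-1})\le H(\Gamma).
\end{equation}
By Pinsker's inequality, the law of $Y_{2,t}$ given both histories and $\Gamma$ is therefore within $o(1)$ of $W_1(\cdot|X_{1,t})$ in total variation, on average over $t$ and the conditioning. Let $\mu_t$ be the law of $X_{1,t}$ given $(\Hs_{2,t-1},\Gamma)$. Averaging out $\Hs_{1,t-1}$ and using \eqref{eq:hint-a}, we obtain
\begin{equation}
\E\,d_{\rm TV}(\mu_JW_1,Q_1)\longrightarrow0.
\label{eq:hint-c}
\end{equation}

In the Gaussian model, $\mu W_1\to Q_1$ implies $\mu\to P_1^*$ weakly, since the characteristic function of the noise has no zeros. Hence \eqref{eq:hint-c} gives \eqref{eq:fresh}.

In the finite model, \eqref{eq:fano} implies $I(X_{1,J};Y_{2,J})\to C_1$. By uniqueness and compactness, the law of $X_{1,J}$ tends to $P_1^*$. So the mean mass of $\mu_J$ outside the support of $P_1^*$ vanishes. A law on that support with output $Q_1$ achieves capacity and hence equals $P_1^*$. Compactness and \eqref{eq:hint-c} again give \eqref{eq:fresh}.

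Finally, $X_{2,t}$ is a function of $\Hs_{2,t-1}$. Freshness of both inputs thus gives $\E[f(X_{1,J})f'(X_{2,J})]\to\int f\,dP_1^*\int f'\,dP_2^*$ for bounded continuous $f,f'$, which proves the last claim.
\end{IEEEproof}

\subsection{Dependence of the inputs on the noise}

\begin{lemma}[The messages nearly determine the inputs]
\label{lem:determined}
There are finite-valued quantizations $\bar X_{i,t}$ of $X_{i,t}$, with $\bar X_{i,t}=X_{i,t}$ in the finite model, such that the distance between $\bar X_J$ and $X_J$ tends to zero in probability and
\begin{equation}
H(\bar X^n|M)=o(n).
\label{eq:determined}
\end{equation}
\end{lemma}
\begin{IEEEproof}
\textit{Step 1: The histories are nearly independent given $M$.}
Put $\Phi_t=I(\Hs_{1,t};\Hs_{2,t}|M)$, so that $\Phi_0=0$. By the chain rule and \eqref{eq:links},
\begin{align*}
\Phi_t-\Phi_{t-1}
&=I(\Hs_{1,t-1};Y_{2,t}|\Hs_{2,t-1},M)\\
&\quad+I(\Hs_{2,t};Y_{1,t}|\Hs_{1,t-1},M)\\
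&=I(X_{1,t};Y_{2,t}|\Hs_{2,t-1},M)\\
&\quad+I(X_{2,t};Y_{1,t}|\Hs_{1,t-1},M).
\end{align*}
Equation \eqref{eq:loss-b} and its mirror image give $\Phi_n=o(n)$.

\textit{Step 2: Given $M$, the receiver knows the next input.}
Let $F=(J,\Hs_{2,J-1},M)$ and $\xi=X_{1,J}$, and let $\xi'$ be a conditionally independent copy of $\xi$ given $F$. By \eqref{eq:loss-b} and Pinsker's inequality,
\[
\E\,d_{\rm TV}(W_1(\cdot|\xi),W_1(\cdot|\xi'))\longrightarrow0.
\]
In the Gaussian model this distance is a strictly increasing function of $|\xi-\xi'|$. In the finite model, distinct inputs in the support of $P_1^*$ have distinct output laws, by uniqueness of $P_1^*$. Both $\xi$ and $\xi'$ converge in law to $P_1^*$. Hence, in either model, the distance between them tends to zero in probability.

Let $q$ be the identity in the finite model. In the Gaussian model let $q$ round to the nearest point of $k^{-1}\mathbb Z\cap[-k,k]$, with $k$ fixed. The cell boundaries are $P_1^*$-null, so $\Pr\{q(\xi)\ne q(\xi')\}\to0$. Data processing and Fano's inequality give
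\[
H(q(\xi)|F)\le H(q(\xi)|q(\xi'))\longrightarrow0.
\]

\textit{Step 3: Combination.}
The sequence $q(X_1)^n$ is a function of $\Hs_{1,n}$. Therefore
\begin{align*}
H(q(X_1)^n|M)&\le\Phi_n+H(q(X_1)^n|\Hs_{2,n},M)\\
&\le\Phi_n+nH(q(\xi)|F)=o(n).
\end{align*}
The same holds for User~2. In the Gaussian model, let $k=k_n$ tend to infinity slowly enough that both bounds persist. Since the laws of $X_J$ are tight, $\bar X_J-X_J\to0$ in probability.
\end{IEEEproof}

\subsection{Transfer to an outside observer}

Let $V$ be a channel from $(x_1,x_2)$ to a fixed finite set $\mathcal O$, continuous in its input. A \emph{$V$-process} is a sequence $O^n$, jointly distributed with the run, such that
\begin{equation}
\Pr\{O_t=o\mid M,X^t,O^{t-1}\}=V(o|X_t).
\end{equation}
Its noise may be correlated with the noise of the links. A finite quantization of the eavesdropper's output is one example. The output of a user who simulates $V$ as in \eqref{eq:domination} is another.

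We use Marton's inequality \cite{Marton1986}: if $\nu$ is a product law on $\mathcal O^n$, then every law $\mu$ can be coupled with $\nu$ at expected Hamming distance at most $\sqrt{nD(\mu\Vert\nu)/2}$.

\begin{lemma}[Coupling of $V$-processes]
\label{lem:coupling}
Let $O^n$ and $\widetilde O^n$ be $V$-processes. On an extension of the space carrying the run and $\widetilde O^n$, there is a sequence $\widehat O^n$ such that
\begin{enumerate}
\item $(M,\bar X^n,\widehat O^n)$ has the law of $(M,\bar X^n,O^n)$;
\item the list $\Gamma$ of all triples $(t,\widetilde O_t,\widehat O_t)$ with $\widetilde O_t\ne\widehat O_t$ has entropy $o(n)$.
\end{enumerate}
Consequently, $|I(M;O^n)-I(M;\widetilde O^n)|=o(n)$.
\end{lemma}
\begin{IEEEproof}
Using fresh randomness, draw $\bar O_t$ from $(X_t,O_t)$ according to a maximal coupling of $V(\cdot|X_t)$ and $V(\cdot|\bar X_t)$. Continuity of $V$ and tightness give $\Pr\{\bar O_J\ne O_J\}\to0$. Given $(M,X^t,\bar O^{t-1})$, the symbol $\bar O_t$ has law $V(\cdot|\bar X_t)$. Hence
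\[
\E[-\log V^n(\bar O^n|\bar X^n)]\le H(\bar O^n|M).
\]
Subtracting $H(\bar O^n|M,\bar X^n)$ from both sides yields
\begin{align}
\E D\bigl(P_{\bar O^n|M,\bar X^n}\Vert V^n(\cdot|\bar X^n)\bigr)
&\le I(\bar O^n;\bar X^n|M)\notag\\
&\le H(\bar X^n|M).
\end{align}
The last term is $o(n)$ by Lemma~\ref{lem:determined}. By Marton's and Jensen's inequalities, $P_{O^n|M,\bar X^n}$ can thus be coupled with $V^n(\cdot|\bar X^n)$ at mean Hamming distance $o(n)$. The same is true for $\widetilde O^n$.

Glue these two couplings for each value of $(M,\bar X^n)$, and draw $\widehat O^n$ from the result given $(M,\bar X^n,\widetilde O^n)$. This gives the first property, with $\epsilon_n:=\Pr\{\widehat O_J\ne\widetilde O_J\}\to0$. The second follows from
\[
H(\Gamma)\le nh_2(\epsilon_n)+2n\epsilon_n\log|\mathcal O|.
\]
Each of $\widehat O^n$ and $\widetilde O^n$ is determined by the other and $\Gamma$, which proves the last claim.
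\end{IEEEproof}

This coupling is not causal, and a predictor can be sensitive to a single changed symbol. Closeness in Hamming distance therefore does not transfer freshness directly. We avoid the problem by giving the list of differences to the simulating user as a hint.

\begin{proposition}[Freshness for a dominated observer]
\label{prop:fresh}
Suppose that link~1 dominates $V$. Let $O^n$ be any $V$-process, and put $U=(J,O^{J-1})$. Then $X_1$ is fresh given $(O^{t-1},\bar X_{2,t})$. Moreover, for every bounded continuous $\phi$,
\begin{equation}
\E[\phi(X_J)|U]-\E\Bigl[\int\phi(x,X_{2,J})P_1^*(dx)\Big|U\Bigr]\to0
\label{eq:average}
\end{equation}
in $L^1$.
\end{proposition}
\begin{IEEEproof}
Append independent uniform variables, one for each time, to the seed $\Omega_2$. This does not change the code. Let User~2 use the $t$th of them to draw $\widetilde O_t$ from $G(\cdot|Y_{2,t},X_{2,t})$, with $G$ as in \eqref{eq:domination}. Then $\widetilde O^n$ is a $V$-process, and $\widetilde O^{t-1}$ is a function of $\Hs_{2,t-1}$.

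Take $\widehat O^n$ and $\Gamma$ from Lemma~\ref{lem:coupling}. The pair $(\widehat O^{t-1},\bar X_{2,t})$ is a function of $(\Hs_{2,t-1},\Gamma)$. By Lemma~\ref{lem:hint}, $X_1$ is fresh given this pair. Condition \eqref{eq:fresh} is unaffected when $X_{1,t}$ is replaced by $\bar X_{1,t}$. After this replacement it depends only on the law of $(\bar X^n,\widehat O^n)$, which is the law of $(\bar X^n,O^n)$. This proves the first claim.

For $\phi(x_1,x_2)=f(x_1)f'(x_2)$, replace $X_{2,J}$ by $\bar X_{2,J}$ and condition on $(U,\bar X_{2,J})$. The first claim then gives \eqref{eq:average}. A general $\phi$ is uniformly approximated on each compact box by finite sums of such products. Clipping the arguments to the box keeps the approximants uniformly bounded, and tightness finishes the proof.
\end{IEEEproof}

\begin{proposition}[Leakage and predictability]
\label{prop:leak}
Let $V$ be obtained from $W_Z$ by processing $Z$ into a finite set. For every $V$-process $O^n$, with $U=(J,O^{J-1})$,
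\begin{equation}
\frac1nI(M;Z^n)\ge H(O_J|U)-H^*(O|X_1,X_2)-o(1).
\label{eq:leak}
\end{equation}
\end{proposition}
\begin{IEEEproof}
Such a $V$ is continuous in both models. Processing $Z^n$ letter by letter gives a $V$-process, so $I(M;Z^n)\ge I(M;O^n)-o(n)$ by Lemma~\ref{lem:coupling}. We have $H(O^n)=nH(O_J|U)$ and
\[
H(O^n|M)\le H(\bar X^n|M)+nH(O_J|\bar X_J).
\]
The law of $O_J$ given $\bar X_J$ differs from $V(\cdot|\bar X_J)$ by $o(1)$ in mean, and $\bar X_J$ converges in law to $P^*$. Hence $H(O_J|\bar X_J)\to H^*(O|X_1,X_2)$. Now apply \eqref{eq:determined}.
\end{IEEEproof}

\section{Exact leakage for a dominated eavesdropper}
\label{sec:dominated}

\begin{theorem}[Least leakage under domination by each link]
\label{thm:dominated}
In either model, suppose that each of the two links dominates $W_Z$. Then
\begin{equation}
L^*=I^*(X_1,X_2;Z).
\end{equation}
Hence one-sided secrecy is free if and only if $I^*(X_1,X_2;Z)\le C_2$, and the largest jointly secure sum rate at capacity is $C_1+C_2-I^*(X_1,X_2;Z)$.
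\end{theorem}
\begin{IEEEproof}
The upper bound is Proposition~\ref{prop:random}. For the lower bound, fix a full-rate sequence and a finite quantizer $q$ of $Z$. Let $O_t=q(Z_t)$, and let $V$ be its channel. Both links dominate $V$. Apply \eqref{eq:average} to $\phi=V(o|\cdot)$, and then apply its mirror image to the resulting function of $X_{2,J}$. This gives
\[
\Pr\{O_J=o|U\}\longrightarrow\int V(o|x)P^*(dx)\quad\text{in }L^1.
\]
So $H(O_J|U)\to H^*(O)$, and Proposition~\ref{prop:leak} yields $L^*\ge I^*(X_1,X_2;q(Z))$. Take the supremum over $q$. The remaining claims follow from Theorem~\ref{thm:reduction}.
\end{IEEEproof}

\begin{remark}[The binary family of Hayashi and Chen]
The family in \cite{HC2026} has noiseless binary links and a binary $Z$, so $L^*\le\log2$. Its adaptive one-sided secrecy capacity region is therefore the whole square $[0,\log2]^2$. In particular, the constraint $R_1+R_2\le2\log2-I^*(X_1;Z)$, which the inner bound of \cite{HC2026} imposes at uniform inputs, can be removed.
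\end{remark}

\section{The Gaussian two-way wiretap channel}
\label{sec:gaussian}

\subsection{A converse for all gains}

\begin{theorem}[Gaussian leakage at capacity]
\label{thm:gaussian}
In the Gaussian model, let $\bar g_i=\min\{g_i,1\}$. Then
\begin{equation}
L^*\ge\gamma(\bar g_1S_1+\bar g_2S_2),
\label{eq:gaussian-bound}
\end{equation}
with equality whenever $g_1,g_2\le1$.
\end{theorem}
\begin{IEEEproof}
The case $g_1,g_2\le1$ is Theorem~\ref{thm:dominated}. If both gains exceed one, add independent Gaussian noise to $Z$ and rescale, so that the smaller gain becomes one. This cannot increase $L^*$ and does not change the right side of \eqref{eq:gaussian-bound}. By symmetry, it remains to treat $g_2\le1\le g_1$. Fix a full-rate sequence and a finite quantizer $q$, and let $V$ be the channel of $q(Z)$.

\textit{Step 1: Choice of the observer.}
With fresh standard normal variables $N''_t$, define
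\begin{align*}
N'_t&=g_1^{-1/2}N_{1,t}+(1-g_1^{-1})^{1/2}N''_t,\\
T_t&=\sqrt{g_1}X_{1,t}+N'_t,\qquad O_t=q(T_t+\sqrt{g_2}X_{2,t}).
\end{align*}
Then $O^n$ is a $V$-process; put $U=(J,O^{J-1})$. The noise $Y_{2,t}-T_t/\sqrt{g_1}$ is independent of $N'_t$ and of the past. By Fano's inequality,
\begin{align*}
nC_1-o(n)&\le I(M_1;Y_2^n,T^n|\Hs_{2,0})\\
&\le\sum_tI(X_{1,t};T_t|\Hs_{2,t-1},T^{t-1}).
\end{align*}
Since $O^{t-1}$ is a function of $(\Hs_{2,t-1},T^{t-1})$, the differential entropy of $T_J$ satisfies
\begin{equation}
h(T_J|U)\ge\tfrac12\log(2\pi e(1+S_1))-o(1).
\label{eq:T}
\end{equation}

\textit{Step 2: Entropy power.}
Let $Z^\circ$ be the sum of $T_J$ and an independent $\mathcal N(0,g_2S_2)$ variable. The conditional entropy power inequality and \eqref{eq:T} give
\[
h(Z^\circ|U)\ge\tfrac12\log(2\pi e(1+S_1+g_2S_2))-o(1).
\]
The second moment of $Z^\circ$ is at most $1+g_1S_1+g_2S_2$. Hence $I(U;q(Z^\circ))\le\Delta+o(1)$, where
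\[
\Delta:=\gamma(g_1S_1+g_2S_2)-\gamma(S_1+g_2S_2).
\]

\textit{Step 3: Replacement of User~2's input.}
Link~2 dominates $V$. By the mirror image of \eqref{eq:average}, the laws of $O_J$ and $q(Z^\circ)$ given $U$ differ by $o(1)$ in mean. Also $H(q(Z^\circ))\to H^*(O)$ by Lemma~\ref{lem:hint}. Therefore
\[
H(O_J|U)\ge H^*(O)-\Delta-o(1).
\]
Proposition~\ref{prop:leak} gives $L^*\ge I^*(X_1,X_2;q(Z))-\Delta$. The supremum of the right side over $q$ is $\gamma(S_1+g_2S_2)$.
\end{IEEEproof}

\subsection{Conditions for free secrecy}

\begin{corollary}[Gaussian thresholds]
\label{cor:gaussian}
In the Gaussian model, the following statements hold.
\begin{enumerate}
\item Individual secrecy is free if and only if
\begin{equation}
g_1S_1+g_2S_2\le\min\{S_1,S_2\}.
\end{equation}
\item Suppose that $g_1\le1$ or $g_2\ge1$. Then one-sided secrecy is free if and only if
\begin{equation}
g_1S_1+g_2S_2\le S_2.
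\end{equation}
\item Suppose that $g_2<1<g_1$. Then one-sided secrecy is not free if $(1-g_2)S_2<S_1$. It is free if
\begin{equation}
(1-g_2)S_2\ge\min\{g_1,1+g_2S_2\}S_1.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Proposition~\ref{prop:random} reads
\[
L^*\le\gamma\bigl(\min\{g_1,1+g_2S_2\}S_1+g_2S_2\bigr).
\]
With \eqref{eq:free-one} and \eqref{eq:free-ind}, this gives all the sufficient conditions.

If one-sided secrecy is free, Theorem~\ref{thm:gaussian} gives $\bar g_1S_1+\bar g_2S_2\le S_2$. Since $\bar g_1S_1>0$, this forces $g_2<1$. The necessary conditions in the last two items follow. If individual secrecy is free, the symmetric inequality holds as well and forces $g_1<1$. This proves the first item.
\end{IEEEproof}

The band between the two conditions of the third item is left open. It is empty when $S_1\ge S_2$.

\begin{remark}[Relation to earlier bounds]
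\label{rem:HY}
For $g_1,g_2\le1$, the number $K^*=C_1+C_2-\gamma(g_1S_1+g_2S_2)$ is the secret sum rate of Tekin and Yener at full power \cite{TY2008}. Theorem~\ref{thm:gaussian} shows that no adaptive code improves on it while both links run at capacity. For example, let $S_1=S_2=g_1=g_2=1$, with independent noises. Then $K^*=\frac12\log\frac43\approx0.144$. The sum-rate bound of \cite[Theorem~5]{HY2013} equals $C_1+C_2\approx0.693$ here. That bound, unlike ours, also applies when the links run below capacity.
\end{remark}

\section{The binary additive two-way wiretap channel}
\label{sec:binary}

Consider the model of \cite{TY2007}, with each user's own input subtracted:
\begin{align}
Y_2&=X_1\oplus N_1,\qquad Y_1=X_2\oplus N_2,\notag\\
Z&=X_1\oplus X_2\oplus N_Z.
\label{eq:binary}
\end{align}
The noises are Bernoulli with parameters $p_1,p_2\in[0,1/2)$ and $p_Z\in[0,1/2]$, and $N_1$ is independent of $N_2$. Thus $C_i=\log2-h_2(p_i)$. Put $C_Z=\log2-h_2(p_Z)$. The construction below aligns the two codebooks at the eavesdropper, an idea used with lattices in \cite{HY2014}.

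\begin{theorem}[Binary leakage at capacity]
\label{thm:binary}
For every channel \eqref{eq:binary},
\begin{equation}
L^*=\min\{C_Z,\max\{C_1,C_2\}\}.
\end{equation}
One-sided secrecy is free if and only if $p_2\le\max\{p_1,p_Z\}$. Individual secrecy is free if and only if $p_1=p_2$ or $p_Z\ge\max\{p_1,p_2\}$.
\end{theorem}
\begin{IEEEproof}
\textit{Step 1: Achievability.}
Draw a uniformly random binary matrix with $n$ columns. User~$i$ takes as generator matrix its first $k_i$ rows, where $\frac{k_i}{n}\log2$ is just below $C_i$. Each code is then a random linear code, so some choice of the matrix makes both reliable. The sum $X_1^n\oplus X_2^n$ lies in the larger code. Hence $I(M;Z^n)$ is at most $n\max\{C_1,C_2\}$. It is also at most $nC_Z$.

\textit{Step 2: Converse.}
Fix $i$. Add independent noise to $Z$ to obtain an output $O$ with crossover probability $p=\max\{p_i,p_Z\}$. Link~$i$ dominates the resulting channel. Averaging that channel over a uniform $x_i$ gives a uniform output, whatever the other input is. By \eqref{eq:average}, $H(O_J|U)\to\log2$. Proposition~\ref{prop:leak} now gives
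\[
L^*\ge\log2-h_2(p)=\min\{C_i,C_Z\}.
\]
Maximize over $i$. The two criteria follow from \eqref{eq:free-one} and \eqref{eq:free-ind}.
\end{IEEEproof}

\section{A channel family with a gain beyond key exchange}
\label{sec:deterministic}

In Theorems~\ref{thm:dominated} and~\ref{thm:binary}, non-adaptive codes attain $L^*$, and adaptation serves only to recycle a key. In the next family, adaptation can lower $L^*$ itself.

\subsection{Exact leakage for a deterministic eavesdropper}

\begin{theorem}[Deterministic eavesdropper and one noiseless link]
\label{thm:deterministic}
In the finite model, suppose that $Y_1=X_2$ and $Z=\zeta(X_1,X_2)$ for a function $\zeta$. Then
\begin{equation}
L^*=\min H(Z|U).
\label{eq:det}
\end{equation}
The minimum is over laws $P_{UX_1}\times P_2^*$ with $X_1\sim P_1^*$, $|\mathcal U|\le|\mathcal X_1|+2$, and
\begin{equation}
I(X_1;Y_2,Z|X_2,U)\ge C_1,
\label{eq:det-constraint}
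\end{equation}
where the outputs are generated from $(X_1,X_2)$ by the channel.
\end{theorem}
\begin{IEEEproof}
Achievability is proved in Appendix~\ref{app:deterministic}. For the converse, fix a full-rate sequence and put $U=(J,Z^{J-1})$. Proposition~\ref{prop:leak} gives
\[
\tfrac1nI(M;Z^n)\ge H(Z_J|U)-o(1).
\]
Since $X_{2,t}$ is a function of $\Hs_{2,t-1}$, Fano's inequality gives
\begin{align*}
nC_1-o(n)&\le I(M_1;Y_2^n,Z^n|\Hs_{2,0})\\
&\le nI(X_{1,J};Y_{2,J},Z_J|X_{2,J},U).
\end{align*}

Let $\mu_U$ be the law of $X_{1,J}$ given $U$. Link~2 is noiseless and so dominates $W_Z$. By Proposition~\ref{prop:fresh}, the law of $X_J$ given $U$ differs from $\mu_U\times P_2^*$ by $o(1)$ in mean. Let $a(\mu)$ and $b(\mu)$ be the values of $H(Z)$ and $I(X_1;Y_2,Z|X_2)$ under $\mu\times P_2^*$. By uniform continuity,
\[
\tfrac1nI(M;Z^n)\ge\E a(\mu_U)-o(1),\quad\E b(\mu_U)\ge C_1-o(1).
\]
Also $\E\mu_U\to P_1^*$. The mean of $(\mu_U,a(\mu_U),b(\mu_U))$ lies in the convex hull of a fixed compact set of affine dimension at most $|\mathcal X_1|+1$. Take a limit point along a subsequence attaining the lower limit of the leakage rate. Carath\'eodory's theorem represents this point by an admissible law in \eqref{eq:det}.
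\end{IEEEproof}

\subsection{Representative channel}

Let link~2 be a noiseless binary link. Let link~1 be a binary erasure channel that delivers its input with probability $c\in(0,1/2]$. The eavesdropper sees $Z=X_1$ if $X_2=1$, and an erasure symbol if $X_2=0$.

\begin{corollary}[Separation from key exchange at capacity]
\label{cor:separation}
For this channel,
\begin{equation}
K^*=\frac{c^2}{1+c}\log2>0,
\end{equation}
whereas every non-adaptive full-rate sequence satisfies $H(M|Z^n)=o(n)$.
\end{corollary}
\begin{IEEEproof}
Here $H(Z|U)=\log2+\frac12H(X_1|U)$, and \eqref{eq:det-constraint} becomes
\[
\tfrac{1+c}2H(X_1|U)\ge c\log2.
\]
An erased version of $X_1$ meets this with equality. Thus $L^*=(1+\frac c{1+c})\log2$, and the first claim follows from $C_1+C_2=(1+c)\log2$.

For a non-adaptive sequence, $X_2^n$ is independent of $(M_1,X_1^n)$, and Fano's inequality gives $I(M_2;X_2^n)\ge n\log2-o(n)$. By Marton's inequality, $X_2^n$ can be coupled to a uniform sequence at mean Hamming distance $o(n)$, independently of $(M_1,X_1^n)$. Let $\widetilde Z^n$ be the eavesdropper's output under that uniform erasure pattern. It is the output of an erasure channel at least as good as link~1. Since changing $o(n)$ symbols on average changes mutual information by $o(n)$,
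\[
I(M_1;Z^n)\ge I(M_1;\widetilde Z^n)-o(n)\ge nC_1-o(n).
\]
Finally, $Z^n$ determines $X_2^n$, so
\[
I(M;Z^n)\ge I(M_2;X_2^n)+I(M_1;Z^n|X_2^n).
\]
The last term equals $I(M_1;Z^n)$, which proves the second claim.
\end{IEEEproof}

Thus, on this channel, no key of positive rate can be extracted from the messages of a non-adaptive round at capacity. The example also shows that domination by only one link is not enough in Theorem~\ref{thm:dominated}.

\section{Conclusion}
\label{sec:conclusion}

For two-way wiretap channels with independent links, in the finite and Gaussian models considered here, secrecy at Shannon capacity is determined by the least leakage rate of the message pair. We found this rate over all adaptive codes for eavesdroppers dominated by each link, for binary additive channels, and for deterministic eavesdroppers with one noiseless link. The converse shows that a capacity-achieving code cannot react appreciably to noise. It then treats the difference between a real and a simulated eavesdropper as a short hint to a legitimate user.

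These results decide when individual secrecy is free on the Gaussian and binary additive channels. They do the same for one-sided secrecy, apart from the Gaussian band in Corollary~\ref{cor:gaussian}. That band, dependent link noises, and the shape of the region when secrecy costs rate remain open.

\appendices

\section{Achievability in Theorem~\ref{thm:reduction}}
\label{app:reduction}

Fix a small $\epsilon>0$. Choose an inner code of length $m\ge1/\epsilon$, with error at most $\epsilon$, rates $\rho_i$ within $\epsilon$ of $C_i$, and
\begin{equation}
H(M|Z^m)\ge m(K^*-3\epsilon).
\label{eq:inner}
\end{equation}
Constants in $O(\cdot)$ depend only on the channel. The inner code stays fixed while the parameter $k$ below tends to infinity.

\textit{Step 1: One round.}
Run the inner code $k$ times with independent uniform messages and fresh seeds. Write $\mathbf M=(\mathbf M_1,\mathbf M_2)$ for the two message vectors. Fano's inequality gives $H(M_i|\widehat M_i)=O(\epsilon m)$. User~$i$ then sends a Slepian--Wolf bin index $B_i$ of $\mathbf M_i$, of length $O(\epsilon mk)$. It uses a deterministic channel code of rate $C_i/2$ that meets the power constraint, if there is one. The round has length $mk(1+O(\epsilon))$. At its end both users know $\mathbf M$, except with probability exponentially small in $k$.

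Let $\mathbf Z$ be the eavesdropper's observation of the round. As far as its joint law with $\mathbf M$ is concerned, it can be generated from $(Z^{mk},B_1,B_2)$.

\textit{Step 2: Key extraction.}
We use the following form of the leftover hash lemma (see, e.g., \cite{HTW2016}). Suppose that $\Pr\{P(\mathbf M|Z^{mk})>e^{-a}\}\le\delta$ and that $B$ takes values in a finite set $\mathcal B$. Then for every finite set $\mathcal G$ there is a map $\kappa$ into $\mathcal G$ such that $\kappa(\mathbf M)$ is within total variation distance
\[
2\delta+\tfrac12\sqrt{|\mathcal G||\mathcal B|e^{-a}}
\]
of being uniform and independent of $(Z^{mk},B)$.

The variable $-\log P(\mathbf M|Z^{mk})$ is a sum of $k$ nonnegative i.i.d.\ terms, so its lower tail is exponentially small. Take $B=(B_1,B_2)$ and use \eqref{eq:inner}. There is a constant $c_0\ge1$, depending only on the channel, such that the distance is exponentially small in $k$ whenever $\mathcal G$ is a singleton or
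\begin{equation}
\log|\mathcal G|\le mk(K^*-c_0\epsilon).
\label{eq:keysize}
\end{equation}

Regard $\mathcal M_i$ as a cyclic group, and put
\[
k_i=\bigl\lfloor k\max\{r_i-c_0\epsilon,0\}/\rho_i\bigr\rfloor\le k,\qquad\mathcal G_i=\mathcal M_i^{k_i}.
\]
If $r_1+r_2\le K^*$, extract a key $(\kappa_1,\kappa_2)$ in $\mathcal G=\mathcal G_1\times\mathcal G_2$. If only $\max_ir_i\le K^*$, extract $\kappa_1$ and $\kappa_2$ separately.

\textit{Step 3: Connection of the rounds.}
Run $k$ rounds. In the first, the first $k_i$ coordinates of $\mathbf M_i$ are private dummies. In round $b\ge2$, they are the sum of a new confidential payload $A_{i,b}\in\mathcal G_i$ and a pad $\widehat K_{i,b-1}$. This pad is $\kappa_i$ applied to User~$i$'s estimate of the preceding round's $\mathbf M$. All other coordinates carry unprotected payload. The receiver computes the pad from its own estimate. A union bound shows that the error vanishes.

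The payloads are uniform and independent of the past. So the message vectors of each round are uniform and independent of the past, even when a pad is wrong. Hence the rounds, consisting of message vectors, seeds, and channel outputs, are i.i.d. In particular, the power constraints hold.

\textit{Step 4: Leakage.}
Consider joint secrecy. Write $A_b=(A_{1,b},A_{2,b})$, and define $\widehat K_b$ likewise. The payloads $A_{b+1},\ldots,A_k$ are functions of rounds $b,\ldots,k$. The payload $A_b$ is a function of round $b$ minus $\widehat K_{b-1}$. Conditioning on all rounds other than $b-1$ therefore gives
\[
H(A_b|A_{b+1},\ldots,A_k,\mathbf Z_1,\ldots,\mathbf Z_k)\ge H(\widehat K_{b-1}|\mathbf Z_{b-1}).
\]
Summing over $b$,
\begin{align}
&I(A_2,\ldots,A_k;\mathbf Z_1,\ldots,\mathbf Z_k)\notag\\
&\qquad\le k\bigl(\log|\mathcal G|-H(\widehat K_1|\mathbf Z_1)\bigr).
\label{eq:total-leak}
\end{align}
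By Steps~1 and~2, $\widehat K_1$ is exponentially close to being uniform and independent of $\mathbf Z_1$. Since $\log|\mathcal G|$ grows at most linearly in $k$, continuity of entropy shows that \eqref{eq:total-leak} vanishes. For individual secrecy, apply the same argument to each user's payloads separately.

As $k\to\infty$, the total and confidential rates come within $O(\epsilon)$ of $C_i$ and $r_i$. Consecutive total lengths have ratio tending to one, so padding with a fixed input, zero in the Gaussian model, covers all large blocklengths. Let $\epsilon\to0$ along a diagonal sequence.

Taking $(r_1,r_2)=(C_1,0)$ or $(C_1,C_2)$ achieves the corner under the conditions in \eqref{eq:free-one} and \eqref{eq:free-ind}. The rest of the rectangle is obtained by replacing payload coordinates with private uniform variables.

\section{Achievability in Theorem~\ref{thm:deterministic}}
\label{app:deterministic}

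The scheme is cooperative binning \cite{KOP2016}, with the eavesdropper in the place of a relay. The idea of resending what an eavesdropper already knows also appears in work on delayed state information \cite{YKPS2013}.

Fix an admissible law. Choose $0\le R_0<I(U;Y_2)$, or $R_0=0$ if $I(U;Y_2)=0$, and choose
\begin{equation}
R<\min\{I(X_1;Y_2,Z|X_2,U),\ I(X_1;Y_2|U)+R_0\}.
\label{eq:det-rate}
\end{equation}
We have $I(U;Y_2)+I(X_1;Y_2|U)=C_1$. By \eqref{eq:det-constraint}, $R$ can therefore be arbitrarily close to $C_1$.

\textit{Step 1: Codebooks and encoding.}
Use $T$ blocks of length $n$. Independently for each block, draw $e^{nR_0}$ words $u^n(s)$ from $P_U$. For each $s$, draw $e^{nR}$ words $x_1^n(w|s)$ from $P_{X_1|U}$ given $u^n(s)$. Also draw a uniformly random map $\beta_b$ from $\mathcal Z^n$ to the set of indices $s$.

User~2 sends its message uncoded. In block $b$, User~1 sends $x_1^n(w_b|s_b)$, where $w_b$ is its current message and $s_1$ is fixed. It receives User~2's input without noise, computes the eavesdropper's block $\mathbf Z_b$, and sets $s_{b+1}=\beta_b(\mathbf Z_b)$. The last message $w_T$ is fixed.

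\textit{Step 2: Decoding.}
User~2 decodes each $s_b$ from block $b$ by joint typicality, which is reliable by the choice of $R_0$. For each $w$, let $z^n(w)$ be the result of applying $\zeta$ to $x_1^n(w|s_b)$ and its own input $x_2^n$. User~2 looks for the unique $w$ such that
\[
(u^n(s_b),x_1^n(w|s_b),x_2^n,y_2^n)
\]
is jointly typical and $\beta_b(z^n(w))=s_{b+1}$.

The true message passes with probability tending to one. For a wrong message, the probability of being typical with $z^n(w)=\mathbf Z_b$ has exponent at least $I(X_1;Y_2,Z|X_2,U)$. The probability of being typical with a different $z^n(w)$ in the same bin has exponent at least $I(X_1;Y_2|U)+R_0$. Both statements hold up to the typicality slack. By \eqref{eq:det-rate}, the ensemble error vanishes for fixed $T$.

\textit{Step 3: Leakage.}
For a fixed code, $u^n(s_b)$ is a function of $\mathbf Z_{b-1}$, and it is constant for $b=1$. Hence
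\[
I(M;\mathbf Z_1,\ldots,\mathbf Z_T)\le\sum_{b=1}^T\sum_{t=1}^nH(Z_{b,t}|u_t(s_b)).
\]
Over the ensemble, each pair $(u_t(s_b),Z_{b,t})$ has law $P_{UZ}$. The mean of the right side is therefore at most $nTH(Z|U)$. Markov's inequality selects reliable codes within any factor $1+\epsilon$ of this bound. Letting $n\to\infty$, and then $T\to\infty$, $R\to C_1$, and $\epsilon\to0$, gives $L^*\le H(Z|U)$.

\begin{thebibliography}{99}
\bibitem{Shannon1961} C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, vol.~1, 1961, pp.~611--644.
\bibitem{Han1984} T.~S. Han, ``A general coding scheme for the two-way channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~1, 1984.
\bibitem{Wyner1975} A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, 1975.
\bibitem{CK1978} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, 1978.
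\bibitem{TY2007} E.~Tekin and A.~Yener, ``Achievable rates for two-way wire-tap channels,'' arXiv:0704.3035, 2007.
\bibitem{TY2008} E.~Tekin and A.~Yener, ``The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~6, 2008.
\bibitem{GKYG2013} A.~El~Gamal, O.~O. Koyluoglu, M.~Youssef, and H.~El~Gamal, ``The two-way wiretap channel: Achievable regions and experimental results,'' arXiv:1006.0778, 2010.
\bibitem{PB2011} A.~J. Pierrot and M.~R. Bloch, ``Strongly secure communications over the two-way wiretap channel,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~6, no.~3, 2011.
\bibitem{CH2024} Y.~Chen and M.~Hayashi, ``Adaptive coding for two-way wiretap channel under strong secrecy,'' arXiv:2406.16662, 2024.
\bibitem{QCHT2017} C.~Qi, Y.~Chen, A.~J. Han Vinck, and X.~Tang, ``Effects of feedback on the one-sided secrecy of two-way wiretap through multiple transmissions,'' arXiv:1707.05932, 2017.
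\bibitem{QDT2017} C.~Qi, B.~Dai, and X.~Tang, ``Achieving both positive secrecy rates of the users in two-way wiretap channel by individual secrecy,'' arXiv:1707.05930, 2017.
\bibitem{HC2023} M.~Hayashi and Y.~Chen, ``Non-adaptive coding for two-way wiretap channel with or without cost constraints,'' arXiv:2310.13881, 2023.
\bibitem{HC2026} M.~Hayashi and Y.~Chen, ``Adaptive coding for two-way wiretap channels with one-sided strong secrecy,'' arXiv:2609.13832, 2026.
\bibitem{HY2013} X.~He and A.~Yener, ``The role of feedback in two-way secure communications,'' arXiv:0911.4432, 2009.
\bibitem{GK2020} A.~Gohari and G.~Kramer, ``Dependence balance and capacity bounds for multiterminal communication and wiretap channels,'' arXiv:2009.14814.
\bibitem{PW2016} Y.~Polyanskiy and Y.~Wu, ``Wasserstein continuity of entropy and outer bounds for interference channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
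\bibitem{SV1997} S.~Shamai and S.~Verd\'u, ``The empirical distribution of good codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~3, 1997.
\bibitem{AC2006} R.~Ahlswede and N.~Cai, ``Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}. Springer, 2006.
\bibitem{MW2000} U.~Maurer and S.~Wolf, ``Information-theoretic key agreement: From weak to strong secrecy for free,'' in \emph{Proc. EUROCRYPT}, 2000.
\bibitem{Marton1986} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.
\bibitem{HY2014} X.~He and A.~Yener, ``Providing secrecy with structured codes: Two-user Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~4, 2014.
\bibitem{HTW2016} M.~Hayashi, H.~Tyagi, and S.~Watanabe, ``Secret key agreement: General capacity and second-order asymptotics,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~7, 2016.
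\bibitem{KOP2016} R.~Kolte, A.~\"Ozg\"ur, and H.~Permuter, ``Cooperative binning for semideterministic channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016.
\bibitem{YKPS2013} S.~Yang, M.~Kobayashi, P.~Piantanida, and S.~Shamai, ``Secrecy degrees of freedom of MIMO broadcast channels with delayed CSIT,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, 2013.
\end{thebibliography}
\end{document}
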